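# Which Filters Can Retuning Reach? A Short Proof of the Fixed-Budget Risk Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

After a small task change, a $K$-step gradient filter can be preserved, or its learning rates can be retuned. Anonymous (2026) showed that the leading risk difference is determined by the distance from the oracle drift to a set of attainable output velocities. This set is an affine space of dimension $\min(K,p)$ at distinct steps and a half-plane at equal steps. We give a simpler proof of this result at full strength. At distinct steps, we subtract the filter of the old schedule on the new task. Every correction then lies exactly in a span of matrix powers, so the retuned schedule never has to be located. At equal steps, one scalar integral identity bounds the splitting of the steps over the whole admissible box. The argument needs no parameter charts, implicit function theorem or eigenvector perturbation, and it treats $K\le p$ and $K\ge p$ together. The same estimates give the finite-perturbation rates.

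## 1 Introduction

In a linear model, $K$ gradient steps apply a polynomial filter to the data. When the task changes, one may keep this filter or choose the best new schedule of the same length. Anonymous (2026) determined which choice has lower risk to leading order. The result has three parts: a risk principle, the attainable geometry at distinct steps, and the attainable geometry at equal steps. We prove all three, keeping their original numbers, Theorems 4.1–4.3.

The difficulty is to show that no schedule anywhere in the step box produces a velocity outside the claimed set. The original proof does this mainly by inverting the schedule map. It finds every schedule that represents the nominal filter, uses compactness to bring competing schedules close to one of them, and then makes a local estimate. For distinct steps with $K>p$, the representations are not isolated, and a second argument uses commuting filters and the implicit function theorem. This raises a question:

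*Can the attainable set be identified without locally inverting the schedule map?*

It can. Linear algebra suffices at distinct steps, and one global inequality suffices at equal steps.

**Contributions.**

1. **One linear argument for distinct steps.** A retuned filter and the reused filter differ by a combination of the first $\min(K,p)$ powers of the current curvature. These powers are independent at the nominal task. This gives the outer inclusion for all $K$ and $p$ at once.
2. **One identity for equal steps.** The values of a filter at two eigenvalues bound the squared distance of its schedule from the constant schedule, with an explicit constant. This replaces three stages of the original proof: uniqueness, compactness, and absorption of Taylor remainders.
3. **Limits and rates together.** A global comparison of norms expresses the risk through a single distance. The limiting coefficient and its error bounds follow from the same formula.

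The complete proof occupies Appendices A–C and invokes no result of Anonymous (2026). Appendix D recovers that paper's two accompanying propositions, which the main proof does not use.

## 2 Related Work

**The original proof.** The model, theorems, propositions and two-sided rates below are due to Anonymous (2026), which contains the only earlier proof known to us. We retain several of its elementary computations: completing the square, evaluating derivative polynomials at reciprocal steps, expanding in elementary symmetric polynomials, splitting steps at square-root scale, and projecting onto a ray. Taking logarithms at two eigenvalues also comes from that paper, where strict Jensen inequality proves uniqueness of the nominal schedule. Lemma 4.2 is a quantitative replacement for that step.

**Set limits and polynomial filters.** Reducing a local quadratic problem to a projection is classical (Chernoff, 1954; Geyer, 1994), as is the link between convergence of sets and of distances (Rockafellar & Wets, 1998, Chapter 4). Our proof of Theorem 4.1 only streamlines this standard argument; the main savings are in Theorems 4.2 and 4.3. It is also standard that step sizes cannot move an iterate out of its Krylov space. Hosseini (2026) recently used this fact for learned solvers. We apply it to a moving operator.

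**Singular parameterizations and certificates.** Levin et al. (2025) obtain tangent directions from second derivatives of a parameterization. Kohn et al. (2022) relate repeated roots to the boundaries of families of factored polynomials. Our equal-step inequality follows the idea of a dual certificate in super-resolution: combine the measurements into a function that grows quadratically away from the true location (Candès & Fernandez-Granda, 2013; Eftekhari et al., 2018). It is also akin to the variance refinement of the arithmetic–geometric mean inequality by Cartwright & Field (1978).

## 3 Preliminaries

**Notations.** The dimension $p$ and budget $K$ are fixed. The task parameter $r$ tends to zero with sign $s\in\{-1,+1\}$, written $r\to0^s$. Constants in $O(\cdot)$ are deterministic and uniform over the step box. We write $x_+=\max(x,0)$, $\mathbb R_+=[0,\infty)$ and $\mathbf 1=(1,\dots,1)$.

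**Problem Setup.** A target $u\in\mathbb R^p$ and an observation $z_r\in\mathbb R^p$ have finite second moments, with $\Sigma_r=\mathbb E[z_rz_r^\top]\succ0$. For a fixed $W\succ0$, the risk of a matrix $F$ and the oracle filter are
$$\mathcal R_r(F)=\mathbb E[(Fz_r-u)^\top W(Fz_r-u)],\qquad F_r^\star=\mathbb E[uz_r^\top]\Sigma_r^{-1}.$$
Put $\langle X,Y\rangle_r=\operatorname{tr}(X^\top WY\Sigma_r)$. Matrix norms, inner products, distances and projections without a subscript use $r=0$.

Let $\mathcal F_r$ be a nonempty filter family and $F_0$ the nominal filter. The preserved reference $\widehat F_{0,r}$ is deterministic or learned independently of $(u,z_r)$, and is held fixed when risk is evaluated. Define
$$\Delta R_r=\inf_{F\in\mathcal F_r}\mathcal R_r(F)-\mathcal R_r(\widehat F_{0,r}),\qquad \epsilon_r=\|\widehat F_{0,r}-F_0\|.$$

**Finite-Step Filters.** The *gradient family* is $\mathcal F_r=\{F_\alpha(S_r):\alpha\in\mathcal A\}$, where
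$$F_\alpha(S)=I-\prod_{k=1}^K(I-\alpha_kS),\qquad \mathcal A=[\underline\alpha,\overline\alpha]^K,\qquad 0<\underline\alpha<\overline\alpha<1/\lambda_{\max}(S_0).$$
The curvature $S_r=S_0+rE+O(r^2)$ is symmetric, with $S_0\succ0$. The nominal schedule $\alpha_0$ is interior to $\mathcal A$, and $F_0=F_{\alpha_0}(S_0)$. By the product rule, reusing this schedule gives
$$F_{\alpha_0}(S_r)=F_0+rG+O(r^2),\qquad G=\sum_{j=1}^K\alpha_{0,j}\Big\{\prod_{k<j}(I-\alpha_{0,k}S_0)\Big\}E\Big\{\prod_{k>j}(I-\alpha_{0,k}S_0)\Big\}.\tag{1}$$

**Standing statistical conditions.** Unless stated otherwise, assertions about risk assume
$$\Sigma_r=\Sigma_0+O(r),\qquad F_r^\star=F_0+rD+O(r^2).\tag{2}$$
The matrix $D$ is the oracle drift. Assertions about geometry do not need (2).

## 4 Main Results

### 4.1 Risk as a Distance

**Definition 1 (Attainable velocities).** Let $\mathcal Z_r=(\mathcal F_r-F_0)/r$. We write $\mathcal Z_r\to V_s$ if two conditions hold along every sequence $r_n\to0^s$:

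- *Inner:* each point of $V_s$ is a limit of points $Z_n\in\mathcal Z_{r_n}$.
- *Outer:* each limit of points $Z_n\in\mathcal Z_{r_n}$ lies in $V_s$.

**Theorem 4.1 (Risk principle).** *For any filter family, suppose $\mathcal Z_r\to V_s$, where $V_s$ is nonempty and closed but not necessarily convex. If $\epsilon_r=o(|r|)$, then*
$$\Delta R_r=r^2\Gamma_s+o(r^2),\qquad \Gamma_s:=\operatorname{dist}^2(D,V_s)-\|D\|^2.$$
*If $\epsilon_r=o_p(|r|)$, the same holds with remainder $o_p(r^2)$.*

### 4.2 Corrections at Distinct Steps

Let $A_j=S_0\prod_{k\ne j}(I-\alpha_{0,k}S_0)$ and $T_K=\{S_0q(S_0):\deg q\le K-1\}$.

**Theorem 4.2 (Distinct steps).** *For the gradient family, suppose $S_0$ has $p$ distinct eigenvalues and the nominal steps are pairwise distinct. Then*
$$V_+=V_-=G+T_K,\qquad T_K=\operatorname{span}\{A_1,\dots,A_K\},\qquad \dim T_K=\min(K,p).$$
*The coefficient in Theorem 4.1 is therefore $\Gamma_K=\operatorname{dist}^2(D,G+T_K)-\|D\|^2$.*

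**Commuting benchmark.** Let $\mathcal C_r$ be the space of symmetric matrices commuting with $S_r$, and let $\Pi,P_T$ project onto $\mathcal C_0,T_K$. In an orthonormal eigenbasis, write $S_0=\operatorname{diag}(\lambda_i)$ and $F_0=\operatorname{diag}(f_i)$. In this basis, let $G_{\rm comm}$ have zero diagonal and off-diagonal entries $(f_i-f_j)E_{ij}/(\lambda_i-\lambda_j)$. Set $\Gamma_{\rm comm}=\operatorname{dist}^2(D,G_{\rm comm}+\mathcal C_0)-\|D\|^2$.

**Proposition 4.1 (Budget cost).** *In the setting of Theorem 4.2,*
$$\Gamma_K=\Gamma_{\rm comm}+\|(\Pi-P_T)(D-G)\|^2.$$
*The last term vanishes exactly when $\Pi(D-G)\in T_K$. If $K\ge p$, it vanishes, and the minimizer of $\mathcal R_r$ over $\mathcal C_r$ belongs to $\mathcal F_r$ for small $r$.*

### 4.3 Corrections at Equal Steps

For $K\ge2$ and $\alpha_0=a\mathbf 1$, put $A=S_0(I-aS_0)^{K-1}$ and $H=S_0^2(I-aS_0)^{K-2}$. Let $P$ project onto $\mathbb RA$, and set
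$$b=H-PH,\qquad t=\langle b,D-G\rangle,\qquad \Gamma_{\rm Jac}=\operatorname{dist}^2(D,G+\mathbb RA)-\|D\|^2.$$

**Theorem 4.3 (Equal steps).** *For the gradient family, suppose $K\ge2$, $\alpha_0=a\mathbf 1$, and $S_0$ has at least two distinct eigenvalues. Then $A$ and $H$ are linearly independent, and*
$$V_s=G+\mathbb RA+s\mathbb R_+H,\qquad \Gamma_s=\Gamma_{\rm Jac}-\frac{(st)_+^2}{\|b\|^2}.$$

**Proposition 4.2 (Two nearly equal steps).** *In the geometric setting of Theorem 4.3, take $K=2$. Let $0\le\gamma_r\to0$ with $\gamma_r^2/|r|\to\rho\in[0,\infty]$, and put $\bar F_r=F_{(a-\gamma_r,a+\gamma_r)}(S_0)$. Then*
$$(\mathcal F_r-\bar F_r)/r\to G+\mathbb RA+\{qH:sq\ge-\rho\}.$$
*Replace (2) by $\Sigma_r\to\Sigma_0\succ0$ and $F_r^\star=\bar F_r+rD+o(r)$, and preserve $\bar F_r$. Then*
$$\frac{\Delta R_r}{r^2}\to\Gamma_{\rm Jac}-\frac{t^2}{\|b\|^2}+\|b\|^2\Big(-\frac{st}{\|b\|^2}-\rho\Big)_+^2.$$

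### 4.4 Accuracy at Finite Perturbations

Set $\eta_r=\sqrt{|r|}$ for equal steps with $K\ge3$. Set $\eta_r=|r|$ for distinct steps and for two equal steps.

**Corollary 4.1 (Rates).** *In the setting of Theorem 4.2 or 4.3,*
$$\Delta R_r=r^2\Gamma_s+O\big(r^2\eta_r+|r|\epsilon_r+\epsilon_r^2\big).$$
*For the exact reference $F_0$, the upper bound $\Delta R_r\le r^2\Gamma_s+O(|r|^3)$ holds in every case.*

The last assertion is a by-product of our proof. It shows that an error of order $|r|^{5/2}$ can only favor retuning.

### 4.5 Proof Strategy

**Comparison with reuse.** We measure each schedule against the nominal schedule *at the same curvature*:
$$X_r(\alpha)=\frac{F_\alpha(S_r)-F_{\alpha_0}(S_r)}{r}.$$
By (1), the corresponding point of $\mathcal Z_r$ is $G+X_r(\alpha)+O(r)$. Let $\mathcal Y_s=T_K$ at distinct steps and $\mathcal Y_s=\mathbb RA+s\mathbb R_+H$ at equal steps. Both set limits and all the rates follow from one statement.

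**Lemma 4.1 (Two-sided approximation).** *In the setting of Theorem 4.2 or 4.3, as $r\to0^s$:*

*(i) For each $Y\in\mathcal Y_s$, there are $\alpha_r\in\mathcal A$ with $X_r(\alpha_r)=Y+O(r)$.*

*(ii) For each $M$, we have $\operatorname{dist}(X_r(\alpha),\mathcal Y_s)=O(\eta_r)$ uniformly over $\alpha\in\mathcal A$ with $\|X_r(\alpha)\|\le M$.*

**Excluding other velocities.** Explicit schedules prove (i). At distinct steps, (ii) follows from the Cayley–Hamilton theorem. At equal steps, it follows from the next inequality, which does not require the schedule to be close to $a\mathbf 1$.

**Lemma 4.2 (Two eigenvalues control the split).** *In the setting of Theorem 4.3, let $\lambda<\mu$ be eigenvalues of $S_0$. Every $\alpha\in\mathcal A$ satisfies*
$$\|\alpha-a\mathbf 1\|_2^2\le\frac{4\,\|F_\alpha(S_0)-F_0\|_{\rm op}}{\lambda(\mu-\lambda)(1-\overline\alpha\mu)^K}.$$

## 5 Discussion and Conclusion

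The proof separates the roles of the hypotheses. In Theorem 4.2, the simple spectrum excludes additional velocities, and distinctness of the steps is needed only to attain those that remain. It is therefore irrelevant how many schedules represent the nominal filter. In Theorem 4.3, each step contributes a nonnegative amount to one quantity computed from two filter values. These contributions cannot cancel, which forces the square-root scale throughout the box. As in the original result, $p$ and $K$ are fixed, and schedules with only some steps repeated are not treated.

## References

Anonymous. When does learning-rate retuning help? Attainable output geometry under a fixed update budget. Manuscript under review for ICLR 2027, 2026.

Emmanuel J. Candès and Carlos Fernandez-Granda. Super-resolution from noisy data. *Journal of Fourier Analysis and Applications*, 19, 2013. arXiv:1211.0290.

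D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean–geometric mean inequality. *Proceedings of the American Mathematical Society*, 71:36–38, 1978.

Herman Chernoff. On the distribution of the likelihood ratio. *The Annals of Mathematical Statistics*, 25(3):573–578, 1954.

Armin Eftekhari, Jared Tanner, Andrew Thompson, Bogdan Toader, and Hemant Tyagi. Sparse non-negative super-resolution: simplified and stabilised. arXiv:1804.01490, 2018.

Charles J. Geyer. On the asymptotics of constrained M-estimation. *The Annals of Statistics*, 22(4):1993–2010, 1994.

Seyed Alireza Hosseini. Unrolling a graph-Laplacian denoiser realizes only compositions of polynomial graph filters. arXiv:2608.09923, 2026.

Kathlén Kohn, Thomas Merkh, Guido Montúfar, and Matthew Trager. Geometry of linear convolutional networks. *SIAM Journal on Applied Algebra and Geometry*, 6(3):368–406, 2022.

Eitan Levin, Joe Kileel, and Nicolas Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 209:63–111, 2025.

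R. Tyrrell Rockafellar and Roger J.-B. Wets. *Variational Analysis*. Springer, 1998.

## A From Geometry to Risk

Write $d_r=\operatorname{dist}(D,\mathcal Z_r)$ and $d=\operatorname{dist}(D,V_s)$.

### A.1 Proof of Theorem 4.1

**Step 1: compare the norms.** Since $\mathbb E[(F_r^\star z_r-u)z_r^\top]=0$, we have
$$\mathcal R_r(F)-\mathcal R_r(F_r^\star)=\|F-F_r^\star\|_r^2.$$
Put $\theta_r=\|\Sigma_r-\Sigma_0\|_{\rm op}+\|(F_r^\star-F_0)/r-D\|$, which is $O(r)$ by (2). With $c=1/\lambda_{\min}(\Sigma_0)$, we have $(1-c\theta_r)\Sigma_0\preceq\Sigma_r\preceq(1+c\theta_r)\Sigma_0$. Hence $\|X\|_r^2=(1+O(\theta_r))\|X\|^2$ uniformly over all matrices $X$, so this factor passes through the infimum. The triangle inequality now gives
$$\frac{\Delta R_r}{r^2}=(1+O(\theta_r))\big(d_r+O(\theta_r)\big)^2-(1+O(\theta_r))\big(\|D\|+O(\theta_r+\epsilon_r/|r|)\big)^2.\tag{3}$$

**Step 2: pass to the limit.** The inner condition gives $\limsup d_r\le d$. Choose $r_n\to0^s$ and $Z_n\in\mathcal Z_{r_n}$ with $\|Z_n-D\|\to\liminf d_r$. A subsequence of $Z_n$ converges, and its limit lies in $V_s$ by the outer condition. Thus $\liminf d_r\ge d$.

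Substituting $d_r\to d$ in (3) proves the theorem. Since (3) holds for every realization of the reference with deterministic constants, it also proves the version in probability. ∎

### A.2 Set limits and rates from Lemma 4.1

Take $V_s=G+\mathcal Y_s$. This is an affine space or a closed half-plane, so it is closed. The points of $\mathcal Z_r$ are $G+X_r(\alpha)+O(r)$. Part (i) of Lemma 4.1 therefore gives the inner condition. Part (ii) gives the outer condition, because convergent sequences are bounded.

Applying (i) at a point of $V_s$ nearest to $D$ gives $d_r\le d+O(|r|)$. The points of the compact sets $\mathcal Z_r$ nearest to $D$ are then bounded, so (ii) gives $d\le d_r+O(\eta_r)$. Substituting these two bounds in (3) proves Corollary 4.1. ∎

## B Distinct-Step Geometry

We prove Lemma 4.1 at distinct steps, together with the remaining claims of Theorem 4.2. Let $m=\min(K,p)$.

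**Step 1: a basis of powers.** By Cayley–Hamilton, every $p\times p$ matrix $S$ satisfies
$$\{Sq(S):\deg q\le K-1\}=\operatorname{span}\{S,\dots,S^m\}.\tag{4}$$
The matrices $S_0,\dots,S_0^m$ are independent, because $S_0$ is invertible and a nonzero polynomial of degree less than $p$ cannot vanish at all $p$ eigenvalues. Thus $\dim T_K=m$. By continuity of the smallest singular value, there is $\kappa>0$ such that, for all small $r$,
$$\Big\|\sum_{j=1}^mc_jS_r^j\Big\|\ge\kappa\|c\|_2\qquad(c\in\mathbb R^m).\tag{5}$$

**Step 2: exclude other velocities.** The polynomial $F_\alpha-F_{\alpha_0}$ has degree at most $K$ and no constant term. By (4), $X_r(\alpha)=\sum_{j\le m}c_jS_r^j$ for some $c$. If $\|X_r(\alpha)\|\le M$, then $\|c\|_2\le M/\kappa$ by (5), and so
$$X_r(\alpha)=\sum_{j=1}^mc_jS_0^j+O(r).$$
The sum lies in $T_K$. This proves (ii).

**Step 3: attain every velocity.** At $x=1/\alpha_{0,i}$, the polynomial $\prod_{k\ne j}(1-\alpha_{0,k}x)$ is nonzero exactly when $i=j$. These $K$ polynomials therefore form a basis of the polynomials of degree at most $K-1$. Hence the $A_j$ span $T_K$. For any $v\in\mathbb R^K$, the schedule $\alpha_0+rv$ is admissible for small $r$, and expanding the product gives
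$$X_r(\alpha_0+rv)=\sum_jv_jA_j+O(r).$$
This proves (i). ∎

## C Equal-Step Geometry

Write $\delta=\alpha-a\mathbf 1$.

### C.1 Proof of Lemma 4.2

For $x\in\{\lambda,\mu\}$, set
$$\ell(x)=\frac{1-ax}{x}\log\frac{(1-ax)^K}{\prod_k(1-\alpha_kx)}=\sum_k\int_a^{\alpha_k}\frac{1-ax}{1-\tau x}\,d\tau.$$
Subtracting the integrands gives
$$\ell(\mu)-\ell(\lambda)=(\mu-\lambda)\sum_k\int_a^{\alpha_k}\frac{(\tau-a)\,d\tau}{(1-\tau\lambda)(1-\tau\mu)}\ \ge\ \frac{\mu-\lambda}{2}\,\|\delta\|_2^2.\tag{6}$$
The inequality holds because the denominator lies in $(0,1]$, and the sign of $\tau-a$ agrees with the orientation of the integral.

The two products inside the logarithm are at least $(1-\overline\alpha\mu)^K$, and their difference is an eigenvalue of $F_\alpha(S_0)-F_0$. Since $|\log y-\log y'|\le|y-y'|/\min(y,y')$,
$$|\ell(x)|\le\frac{\|F_\alpha(S_0)-F_0\|_{\rm op}}{\lambda(1-\overline\alpha\mu)^K}.$$
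Inserting this in (6) proves the lemma. ∎

### C.2 Proof of Lemma 4.1 at equal steps and of Theorem 4.3

Let $e_j$ be the $j$th elementary symmetric polynomial of $\delta$. Multiplying out the factors $(I-aS_r)-\delta_kS_r$ gives
$$\begin{aligned}rX_r(\alpha)&=\sum_{j=1}^K(-1)^{j-1}e_j\,S_r^j(I-aS_r)^{K-j}\\&=e_1\big(A+O(r)\big)-e_2\big(H+O(r)\big)+O(\|\delta\|_2^3).\end{aligned}\tag{7}$$
The last term is absent when $\delta$ has at most two nonzero entries, and in particular when $K=2$.

**Step 1: attain every velocity.** Given $v\in\mathbb R$ and $w\ge0$, move only two steps:
$$\delta_{1,2}=\tfrac12rv\pm\sqrt{w|r|}.$$
This schedule is admissible for small $r$. It has $e_1=rv$ and $-e_2=w|r|-r^2v^2/4$, so (7) gives $X_r(\alpha)=vA+swH+O(r)$. This proves (i).

**Step 2: exclude other velocities.** Suppose $\|X_r(\alpha)\|\le M$. Replacing $S_r$ by $S_0$ changes every filter by $O(r)$, so $F_\alpha(S_0)-F_0=O(r)$. Lemma 4.2 gives $\|\delta\|_2^2=O(r)$, and hence $e_2=O(r)$. Since $A\ne0$, equation (7) then gives $e_1=O(r)$. Substituting $-2e_2=\|\delta\|_2^2-e_1^2$ in (7) yields
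$$X_r(\alpha)=\frac{e_1}{r}A+s\,\frac{\|\delta\|_2^2}{2|r|}H+O(\eta_r).$$
The sum of the first two terms lies in $\mathcal Y_s$. This proves (ii).

**Step 3: compute the coefficient.** On an eigenspace of $S_0$ with eigenvalue $x$, the ratio of $H$ to $A$ is $x/(1-ax)$. This differs at $\lambda$ and $\mu$, so $A,H$ are independent and $b\ne0$. Projecting out $A$ gives, for every real $q$,
$$\operatorname{dist}^2(D,G+\mathbb RA+qH)-\|D\|^2=\Gamma_{\rm Jac}-2qt+q^2\|b\|^2.\tag{8}$$
The minimum over $sq\ge0$ is $\Gamma_{\rm Jac}-(st)_+^2/\|b\|^2$. ∎

Together with Appendix A, this completes the proofs of Theorems 4.1–4.3 and Corollary 4.1.

## D The Accompanying Propositions

### D.1 Proof of Proposition 4.1

The matrices $F_{\alpha_0}(S_r)$ and $S_r$ commute. Comparing terms of order $r$ in the nominal eigenbasis gives $(\lambda_i-\lambda_j)G_{ij}=(f_i-f_j)E_{ij}$. Thus $G-G_{\rm comm}$ is diagonal, and $G_{\rm comm}+\mathcal C_0=G+\mathcal C_0$. Since $T_K\subseteq\mathcal C_0$, Pythagoras gives the identity and its equality condition.

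Now let $K\ge p$. Both $T_K$ and $\mathcal C_0$ have dimension $p$, so they coincide. Let $\Phi_r$ minimize $\mathcal R_r$ over $\mathcal C_r$. The competitor $F_{\alpha_0}(S_r)\in\mathcal C_r$ is within $O(r)$ of $F_r^\star$, so $\Phi_r$ is too. For small $r$, the spectrum of $S_r$ is simple and positive, and $S_r,\dots,S_r^p$ is a basis of $\mathcal C_r$. By (5),
$$\Phi_r-F_{\alpha_0}(S_r)=\sum_{j=1}^pc_jS_r^j,\qquad c=O(r).$$
The polynomial $\prod_k(1-\alpha_{0,k}x)-\sum_jc_jx^j$ has degree at most $K$ and value $1$ at zero. For small $r$, it still changes sign near each of the $K$ distinct points $1/\alpha_{0,k}$. It therefore equals $\prod_k(1-\alpha_kx)$ for some $\alpha\in\mathcal A$, and $\Phi_r=F_\alpha(S_r)$. ∎

### D.2 Proof of Proposition 4.2

Put $\bar\alpha_r=(a-\gamma_r,a+\gamma_r)$, so that $F_{\bar\alpha_r}(S)=F_{a\mathbf 1}(S)+\gamma_r^2S^2$. In particular, $\bar F_r=F_0+\gamma_r^2H$. For finite $\rho$, Theorem 4.3 gives the claim by translation:
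$$(\mathcal F_r-\bar F_r)/r=\mathcal Z_r-(\gamma_r^2/r)H\to V_s-s\rho H.$$

Let $\rho=\infty$. Since $F_{\bar\alpha_r}(S_r)=\bar F_r+rG+o(r)$, it suffices to find the limits of $(F_\alpha(S_r)-F_{\bar\alpha_r}(S_r))/r$. These matrices lie in $\operatorname{span}\{S_r,S_r^2\}$. Because $S_0,S_0^2$ are independent, the argument of Step 2 in Appendix B puts every limit in $\operatorname{span}\{S_0,S_0^2\}=\operatorname{span}\{A,H\}$. Conversely, for any real $v,q$, the steps $a+rv/2\pm\sqrt{\gamma_r^2+qr}$ are real and admissible for small $r$. By the first line of (7), they give the limit $vA+qH$.

The proof in Appendix A.1 needs only $\theta_r\to0$, and applies unchanged with $\bar F_r$ in place of $F_0$. The limiting coefficient is thus the minimum of (8) over $sq\ge-\rho$. Completing the square in $q$ gives the stated formula. ∎
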